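# Viscosity proximal gradient iteration with contractions that converge only in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n))$ for convex minimization in a real Hilbert space, under the usual conditions on $\alpha_n$ and $\lambda_n$. The contractions $h_n$ have a common constant and are bounded at one point, but they converge only in the weighted mean generated by $\{\alpha_n\}$. In infinite dimensions, we prove that the iterates converge strongly for every solvable problem and every such sequence $\{h_n\}$ if and only if the weights satisfy an explicit dyadic condition. The condition holds for $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le1$. In particular, Cesàro convergence of the contractions suffices when $\alpha_n=1/(n+1)$. The condition fails whenever $n\alpha_n\to0$, and when it fails even weak convergence can be lost. It is not needed if the values of the contractions at the selected solution lie in a compact set. An example shows that the convergence theorem does not extend to arbitrary firmly nonexpansive operators.

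**MSC:** 47H09; 47J25; 40G05; 65K10; 90C25

**Keywords:** viscosity approximation; sequence of contractions; proximal operator; weighted mean; variational inequality

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ be the class of proper lower semicontinuous convex functions on $H$. Many models of signal recovery take the form

$$\min_{x\in H}F(x):=f(x)+g(x).\tag{1.1}$$

Throughout, $g\in\Gamma_0(H)$, the function $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and the solution set $S$ is nonempty. The points of $S$ are the fixed points of

$$V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f),\qquad \operatorname{prox}_{\varphi}x=\arg\min_{v\in H}\Big\{\varphi(v)+\tfrac12\|v-x\|^2\Big\}.$$

For $0<\lambda<2/L$, the iterates of $V_\lambda$ converge weakly [1], but not always strongly [2, 3]. The viscosity method [4, 5] restores strong convergence by mixing in a contraction, which also selects one particular solution. Following Duan and He [6], Duan and Song [7] let the contraction change at every step:

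$$x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)V_{\lambda_n}x_n.\tag{1.2}$$

We take $\alpha_n\in(0,1]$ and $\lambda_n\in(0,2/L)$, and we always impose their three conditions:

(i) $\alpha_n\to0$;

(ii) $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2/L$.

It is proved in [7] that, if the contraction constants stay away from $1$ and $h_n\to h$ uniformly on bounded sets, then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_Sh(x^*)$.

Sequences of contractions were also treated by Aoyama and Kimura [8] and Aoyama and Kohsaka [9], who require $h_n(z)$ to be independent of $n$ on the fixed point set. Results on inexact methods, such as [10, 11], allow errors that are summable or of order $o(\alpha_n)$. None of these hypotheses uses cancellation between different indices. Cancellation is central in stochastic approximation [12–14], which covers (1.2) when $f=g=0$. In that setting, however, each step has size $O(\alpha_n)$, whereas the proximal gradient step in (1.2) is not damped.

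This suggests a question that we have not found in the literature. *Do the contractions in (1.2) have to converge, or is it enough that their averages converge?*

The iteration itself says which average to use. For a sequence $\{u_n\}$, put

$$\bar u_0=0,\qquad \bar u_{n+1}=(1-\alpha_n)\bar u_n+\alpha_nu_n,\tag{1.3}$$

and say that $u_n\to u$ *in the mean* if $\bar u_n\to u$. For $\alpha_n=1/(n+1)$ this is Cesàro convergence. Since (1.3) is (1.2) with $f=g=0$ and $h_n\equiv u_n$, no weaker notion can work for all problems.

The answer depends on the weights. Write $\alpha(J)=\sum_{n\in J}\alpha_n$ for the *weight* of a set $J$ of indices. The *window* $W_m=\{m,\dots,N(m)-1\}$ is the shortest interval starting at $m$ with weight at least $1$. Divide it into the dyadic *blocks*

$$B_{m,j}=\{n\in W_m:\ 2^j\le n-m+1<2^{j+1}\},\qquad j\ge0.$$

Our condition is

$$\lim_{\varepsilon\downarrow0}\Phi(\varepsilon)=0,\qquad\text{where}\quad \Phi(\varepsilon)=\sup_{m\ge0}\sum_{j\ge0}\min\{\alpha(B_{m,j}),\varepsilon\}.\tag{D}$$

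It says that a bounded number of blocks carry almost all the weight of each window.

In this paper we consider contractions with a common constant and with $\sup_n\|h_n(0)\|<\infty$. We show that under (D), convergence in the mean implies $x_n\to x^*$ (Theorem 3.1). If (D) fails, there are counterexamples in every infinite-dimensional Hilbert space (Theorem 3.4). Thus the answer is yes for weights of order $1/n$ and no for weights of order $1/(n\log n)$, although (i) and (ii) do not distinguish between them.

The reason is that a proximal gradient orbit travels a bounded distance between steps $2^j$ and $2^{j+1}$, uniformly in $j$. Under (D), the iterates are therefore too slow to follow the oscillations of $h_n$. Without (D) they can follow them, and we show this with the Gaussian curve that Bauschke and Tung [15, 16] used to construct orbits converging only weakly. The proof in [7] rests on the averagedness of $V_\lambda$. In Section 4 we show that averagedness is not enough for our theorem.

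## 2 Preliminaries

An *interval* of indices is a finite set of consecutive integers. We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$, and $\Pi_{k,n}=\prod_{i=k}^{n-1}(1-\alpha_i)$. Note that $1\le\alpha(W_m)<2$. By (1.3),

$$\bar u_n=\Pi_{m,n}\bar u_m+\sum_{k=m}^{n-1}\Pi_{k+1,n}\alpha_ku_k,\qquad m\le n.\tag{2.1}$$

By (ii), a convergent sequence converges in the mean to the same limit. Means of mappings are taken pointwise. By (iii), all $\lambda_n$ lie in some $[\lambda_-,\lambda_+]\subset(0,2/L)$.

The first lemma is a form of the known equivalence between weighted averaging and the Kushner–Clark condition (see [13, 14]).

**Lemma 2.1** *For a real sequence $\{\beta_n\}$, let $\eta_m$ be the maximum of $|\sum_{n\in J}\alpha_n\beta_n|$ over intervals $J\subset W_m$. Then $\eta_m\le4\sup_{n\ge m}|\bar\beta_n|$. Conversely, $\eta_m\to0$ implies $\bar\beta_n\to0$.*

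*Proof* For the first claim, sum $\alpha_n\beta_n=\bar\beta_{n+1}-\bar\beta_n+\alpha_n\bar\beta_n$ over $J$.

The factors $\Pi_{k+1,n}$ in (2.1) lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts therefore gives $|\bar\beta_n|\le\Pi_{m,n}|\bar\beta_m|+\eta_m$ for $m\le n\le N(m)$. Since $\Pi_{m,N(m)}\le e^{-1}$, applying this to consecutive windows proves the converse. $\square$

**Lemma 2.2** *Let $\kappa\in(0,1]$ and $s_n\ge0$, and suppose that*

$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_n(\beta_n+\delta_n),$$

*where $\bar\beta_n\to0$ and $\limsup_n\delta_n\le0$. Then $s_n\to0$.*

*Proof* The case $\beta_n\equiv0$ is Xu's lemma [10]. In general, $r_n=s_n-\bar\beta_n$ satisfies

$$r_{n+1}\le(1-\kappa\alpha_n)r_n+\alpha_n\big((1-\kappa)\bar\beta_n+\delta_n\big).$$

Take positive parts and apply that case. $\square$

Next we bound the length of an orbit. Estimates of this type are known; see [16, Theorem 3.1] for alternating proximal mappings. We include a proof because we need a uniform constant for variable steps.

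**Lemma 2.3** *There is a constant $C$, depending only on $L$ and $\lambda_\pm$, with the following property. If $p\in S$ and $y_k=V_{\mu_k}y_{k-1}$ with $\mu_k\in[\lambda_-,\lambda_+]$, then*

$$\sum_{k\ge1}k\|y_k-y_{k-1}\|^2\le C^2\|y_0-p\|^2.\tag{2.2}$$

*Consequently, $\sum_{2^j\le k<2^{j+1}}\|y_k-y_{k-1}\|\le C\|y_0-p\|$ for every $j\ge0$.*

*Proof* Put $\Delta_k=\|y_k-y_{k-1}\|$, $R=\|y_0-p\|$ and $c=2-\lambda_+L>0$. The mapping $V_\mu$ is $\frac{2+\mu L}{4}$-averaged (see [7, Proposition 2.8]). Hence $\|y_k-p\|^2\le\|y_{k-1}-p\|^2-\frac c4\Delta_k^2$, and so $\sum_k\Delta_k^2\le4R^2/c$.

Let $z\in\operatorname{dom}g$. The definition of the proximal operator gives

$$g(y_k)\le g(z)+\langle\mu_k^{-1}(y_{k-1}-y_k)-\nabla f(y_{k-1}),\,y_k-z\rangle.$$

Convexity of $f$ and the descent lemma give

$$f(y_k)\le f(z)+\langle\nabla f(y_{k-1}),y_k-z\rangle+\tfrac L2\Delta_k^2.$$

Adding these, we obtain

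$$2\mu_k\big(F(y_k)-F(z)\big)\le\|y_{k-1}-z\|^2-\|y_k-z\|^2+(\mu_kL-1)\Delta_k^2.$$

Set $E_k=F(y_k)-F(p)\ge0$ for $k\ge1$. The choice $z=p$ yields $2\lambda_-\sum_kE_k\le(1+4/c)R^2$. For $k\ge2$, the choice $z=y_{k-1}$ yields $c\Delta_k^2\le2\lambda_+(E_{k-1}-E_k)$. Therefore

$$c\sum_{i\ge2}(i-1)\Delta_i^2=c\sum_{k\ge1}\sum_{i>k}\Delta_i^2\le2\lambda_+\sum_{k\ge1}E_k,$$

which proves (2.2). The last assertion follows from the Cauchy–Schwarz inequality. $\square$

**Definition 2.4** A sequence $\{z_n\}$ in a normed space is *slow* if for every $\delta>0$ there is $K$ such that, for all large $m$, the window $W_m$ contains at most $K$ disjoint intervals with these two properties:

(1) the part of $W_m$ that they do not cover has weight at most $\delta$;

(2) on each of them, the values $z_n$ form a set of diameter at most $\delta$.

**Lemma 2.5** *The following statements hold.*

(a) *If $\{z_n\}$ and $\{z_n'\}$ are slow, so is $\{(z_n,z_n')\}$. A Lipschitz image of a slow sequence is slow.*

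(b) *If for each $\delta>0$ there is a slow sequence $\{z_n'\}$ with $\limsup_n\|z_n-z_n'\|\le\delta$, then $\{z_n\}$ is slow.*

(c) *If $\{z_n\}$ has total variation at most $\Lambda$ on an interval $J$, then $J$ splits into at most $1+\Lambda/\delta$ intervals on each of which the diameter is at most $\delta$.*

*Proof* For pairs, intersect the two families of intervals. The rest of (a) and (b) follows directly from the definition. For (c), group the indices by the integer part of the accumulated variation divided by $\delta$. $\square$

**Lemma 2.6** *Let $\{z_n\}$ be a slow sequence with values in a set $Z$. Let $\psi_n:Z\to\mathbb R$ be uniformly bounded and uniformly Lipschitz, with $\bar\psi_n\to0$ uniformly on $Z$. Then $\psi_n(z_n)\to0$ in the mean.*

*Proof* Let $\Lambda$ bound the functions and their Lipschitz constants. Fix $\delta>0$, let $m$ be large, and let $J\subset W_m$ be an interval. Intersect $J$ with the intervals of Definition 2.4, and on each intersection replace $z_n$ by its first value. The first part of Lemma 2.1 gives

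$$\Big|\sum_{n\in J}\alpha_n\psi_n(z_n)\Big|\le\Lambda\delta+2\Lambda\delta+4K\sup_{n\ge m}\sup_{z\in Z}|\bar\psi_n(z)|.$$

Let $m\to\infty$, then $\delta\to0$, and use the second part of Lemma 2.1. $\square$

For the counterexamples we use the Gaussian curve of [15, 16]. Let $X=L^2(\mathbb R)$ and $\gamma(t)=(2/\pi)^{1/4}e^{-(\,\cdot\,-t)^2}\in X$. This curve is smooth, with $\|\gamma\|=\|\gamma'\|=1$ and $\|\gamma''\|=\sqrt3$, and

$$\langle\gamma(s),\gamma(t)\rangle=e^{-(t-s)^2/2},\qquad\langle\gamma'(s),\gamma(t)\rangle=(t-s)e^{-(t-s)^2/2}.\tag{2.3}$$

Those papers construct exact orbits along the curve. We only need approximate ones, and this lets us prescribe any nonincreasing speed.

**Lemma 2.7** *Let $d_1\ge\dots\ge d_\ell\ge0$. Put $t_0=0$, $t_k=d_1+\dots+d_k$, $v_k=\gamma(t_k)$ and $E=\sum_kkd_k^2$. There is a nonnegative sublinear function $\varphi$ on $X$, with Lipschitz constant at most $E+\sqrt E$, such that*

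$$\sum_{k=1}^{\ell}\|\operatorname{prox}_\varphi v_{k-1}-v_k\|\le E.$$

*Proof* For $1\le k\le\ell$, set $\sigma_k=\sum_{k<i\le\ell}d_i^2$ and $\xi_k=\sigma_kv_k-d_k\gamma'(t_k)$. Then $\|\xi_k\|\le E+\sqrt E$. Define

$$\varphi(x)=\max\{0,\langle\xi_1,x\rangle,\dots,\langle\xi_\ell,x\rangle\}.$$

Since $\{d_i\}$ is nonincreasing, $\sigma_k-\sigma_l\le d_k(t_l-t_k)$ for $l\ge k$, and $\sigma_l-\sigma_k\ge d_k(t_k-t_l)$ for $l<k$. In both cases $\sigma_k-d_k(t_l-t_k)\le\sigma_l$. As $\sigma_l\ge0$, (2.3) gives

$$\langle\xi_k,v_l\rangle=e^{-(t_l-t_k)^2/2}\big(\sigma_k-d_k(t_l-t_k)\big)\le\sigma_l=\langle\xi_l,v_l\rangle.$$

Thus $\xi_l\in\partial\varphi(v_l)$, that is, $\operatorname{prox}_\varphi(v_l+\xi_l)=v_l$. Nonexpansiveness and Taylor's formula now give

$$\|\operatorname{prox}_\varphi v_{k-1}-v_k\|\le\|v_{k-1}-v_k-\xi_k\|\le\sigma_k+d_k^2.$$

The right-hand sides sum to $E$. $\square$

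## 3 Main results

For a contraction $h$, let $x^*$ be the fixed point of $P_Sh$. Equivalently, $x^*$ is the unique solution in $S$ of the variational inequality

$$\langle(I-h)x^*,x-x^*\rangle\ge0,\qquad\forall x\in S.\tag{3.1}$$

We call a sequence of mappings $h_n:H\to H$ *admissible* if they are all $\rho$-Lipschitz for one $\rho\in[0,1)$ and $\sup_n\|h_n(0)\|<\infty$. If such a sequence converges pointwise in the mean, its limit is again $\rho$-Lipschitz. The first theorem needs convergence in the mean at only one point.

**Theorem 3.1** *Assume* (i)–(iii). *Let $\{h_n\}$ be admissible, let $h$ be a contraction, and let $x^*$ solve* (3.1). *Suppose that $h_n(x^*)\to h(x^*)$ in the mean and that one of the following holds:*

(a) *the weights satisfy* (D);

(b) *the set $\{h_n(x^*):n\ge0\}$ is relatively compact.*

*Then, for every $x_0\in H$, the sequence* (1.2) *converges strongly to $x^*$.*

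*Proof* Put $\kappa=1-\rho$ and fix $p\in S$. Steps 1–3 do not use convergence in the mean.

Step 1. We show that $\{x_n\}$ is bounded, $x_{n+1}-x_n\to0$ and $\omega_w(x_n)\subset S$.

We have

$$\|x_{n+1}-p\|\le(1-\kappa\alpha_n)\|x_n-p\|+\alpha_n\|h_n(p)-p\|.$$

By induction, $R:=\sup_n\|x_n-p\|<\infty$. Hence there is $M$ with

$$\|x_{n+1}-V_{\lambda_n}x_n\|\le M\alpha_n.\tag{3.2}$$

For $l\ge0$, consider the unperturbed orbit $y_0^l=x_l$, $y_k^l=V_{\lambda_{l+k-1}}y_{k-1}^l$. By (3.2) and nonexpansiveness,

$$\|x_{l+k}-y_k^l\|\le M\sum_{n=l}^{l+k-1}\alpha_n.\tag{3.3}$$

For fixed $k$, it follows from (i), (2.2) and (3.3) that $\limsup_l\|x_{l+k}-x_{l+k-1}\|\le CR/\sqrt k$. Since $k$ is arbitrary, $x_{n+1}-x_n\to0$.

Put $y_n=V_{\lambda_n}x_n$. Then $x_n-y_n\to0$, so the subgradients

$$\lambda_n^{-1}(x_n-y_n)-\nabla f(x_n)+\nabla f(y_n)\in\partial F(y_n)$$

tend to zero. Thus $F(y_n)\to\min F$, and weak lower semicontinuity gives $\omega_w(x_n)\subset S$.

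Step 2. We show that $\{x_n\}$ is slow if (D) holds.

Given $\delta>0$, choose $r\in(0,1)$ with $(2M+1)r\le\delta$. Then choose $\varepsilon>0$ with $(1+4/r)\Phi(\varepsilon)\le\delta$. Let $m$ be so large that $\alpha_n\le r/2$ for $n\ge m$. We can cut $W_m$ into at most $1+4/r$ intervals, each of weight at most $r$.

Let $J$ be one of them, with first index $l$. Then $J\subset W_l$, and by (3.3),

$$\|x_n-y^l_{n-l}\|\le Mr,\qquad n\in J.$$

Discard the sets $J\cap B_{l,j}$ for which $\alpha(B_{l,j})\le\varepsilon$. Their total weight is at most $\Phi(\varepsilon)$, and at most $2/\varepsilon$ sets $J\cap B_{l,j}$ remain.

On each remaining set, $n\mapsto y^l_{n-l}$ has variation at most $CR$ by Lemma 2.3. Lemma 2.5(c) splits the set into at most $1+CR/r$ intervals on which this orbit has diameter at most $r$. On each of them $\{x_n\}$ has diameter at most $(2M+1)r\le\delta$.

Altogether we have discarded weight at most $\delta$ and used at most $(1+4/r)(2/\varepsilon)(1+CR/r)$ intervals. This number does not depend on $m$.

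Step 3. We show that $\{\langle v,x_n\rangle\}$ is slow for every $v\in H$, whether or not (D) holds.

By Lemma 2.5(a),(b), the vectors $v$ with this property form a closed subspace $G$.

Let $q\in S$. By (3.2), the bounded sequence $\|x_n-q\|$ increases by at most $M\alpha_n$ at step $n$. Its variation on any window is therefore at most $4M+\sup_n\|x_n-q\|$, so it is slow by Lemma 2.5(c). The identity

$$2\langle q-p,x_n\rangle=\|x_n-p\|^2-\|x_n-q\|^2+\|q\|^2-\|p\|^2$$

shows that $S-p\subset G$.

If $v\perp(S-p)$, then $\langle v,x_n\rangle\to\langle v,p\rangle$ by Step 1, so $v\in G$. Hence $G=H$.

Step 4. Put $\zeta_n=h_n(x^*)-h(x^*)$. We show that $\langle\zeta_n,x_n-x^*\rangle\to0$ in the mean.

The sequence $\{\zeta_n\}$ is bounded, and $\bar\zeta_n\to0$. In case (a), use Step 2 and apply Lemma 2.6 to $\psi_n(z)=\langle\zeta_n,z-x^*\rangle$ on a ball containing $\{x_n\}$.

In case (b), given $\eta>0$, take an orthogonal projection $P$ of finite rank with $\sup_n\|\zeta_n-P\zeta_n\|\le\eta$. By Step 3, $\{Px_n\}$ is slow. Lemma 2.6 then shows that $\langle\zeta_n,Px_n-Px^*\rangle\to0$ in the mean. This sequence differs from $\langle\zeta_n,x_n-x^*\rangle$ by at most $\eta\sup_n\|x_n-x^*\|$, and $\eta$ is arbitrary.

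Step 5. We show that $x_n\to x^*$.

Write $x_{n+1}-x^*=a_n+\alpha_n(h_n(x^*)-x^*)$, where

$$a_n=\alpha_n\big(h_n(x_n)-h_n(x^*)\big)+(1-\alpha_n)(V_{\lambda_n}x_n-x^*).$$

Then $\|a_n\|\le(1-\kappa\alpha_n)\|x_n-x^*\|$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$\|x_{n+1}-x^*\|^2\le(1-\kappa\alpha_n)\|x_n-x^*\|^2+\alpha_n(\beta_n+\delta_n),$$

with

$$\beta_n=2\langle\zeta_n,x_n-x^*\rangle,\qquad\delta_n=2\langle\zeta_n,x_{n+1}-x_n\rangle+2\langle h(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Step 4 gives $\bar\beta_n\to0$. Step 1 and (3.1) give $\limsup_n\delta_n\le0$. Lemma 2.2 completes the proof. $\square$

**Remark 3.2** Case (b) contains [7, Theorem 3.1], and it always applies in finite dimensions. When $f=g=0$, the hypothesis on the means is also necessary. Indeed, $x_n-\Pi_{0,n}x_0$ is then the mean of $\{h_n(x_n)\}$. If $x_n\to x^*$, then $h_n(x_n)-h_n(x^*)\to0$, so $h_n(x^*)\to x^*=h(x^*)$ in the mean.

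Under (D), the means determine the asymptotic behavior even when they have no limit.

**Theorem 3.3** *Assume* (i)–(iii) *and* (D). *Let $\{h_n\}$ and $\{h_n'\}$ be admissible, with $\bar h_n-\bar h_n'\to0$ uniformly on bounded sets. Then the corresponding sequences* (1.2) *satisfy $\|x_n-x_n'\|\to0$ for all starting points.*

*Proof* The computation of Step 5 gives

$$\|x_{n+1}-x'_{n+1}\|^2\le(1-\kappa\alpha_n)\|x_n-x_n'\|^2+2\alpha_n\langle h_n(x_n')-h_n'(x_n'),\,x_{n+1}-x'_{n+1}\rangle.$$

By Step 1, the inner product equals $\psi_n(x_n,x_n')+o(1)$, where $\psi_n(x,x')=\langle h_n(x')-h_n'(x'),x-x'\rangle$. The sequence $\{(x_n,x_n')\}$ is bounded and slow by Steps 1 and 2. Now apply Lemmas 2.6 and 2.2. $\square$

We next prove that (D) cannot be weakened.

**Theorem 3.4** *Let $H$ be infinite-dimensional, and suppose that $\{\alpha_n\}$ satisfies* (i) *and* (ii) *but not* (D). *Take $f=0$ and $L=\lambda_n=1$. There is a nonnegative continuous sublinear function $g$ with the following properties.*

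(a) *There are vectors $u_n$ with $\|u_n\|\le1$ and $\bar u_n\to0$ such that, for $h_n\equiv u_n$, the sequence* (1.2) *does not converge strongly for any $x_0$.*

(b) *There is an admissible sequence $\{h_n\}$, whose means converge uniformly on bounded sets, such that* (1.2) *does not converge weakly for any $x_0$.*

*Both conclusions also hold for a problem with $g=0$ and a convex $f$ with $1$-Lipschitz gradient.*

*Proof* Step 1. We choose windows whose weight is spread over many blocks.

Since $\Phi$ is nondecreasing and (D) fails, there is $c>0$ with $\Phi(\varepsilon)>c$ for all $\varepsilon>0$. For each fixed $m$, the sum defining $\Phi$ tends to zero with $\varepsilon$. We can therefore choose inductively $\eta_i\in(0,4^{-i}]$ and indices $m_i$, $i\ge1$, such that $\alpha_n\le1/2$ for $n\ge m_1$ and

$$\sum_j\min\{\alpha(B_{m_i,j}),\eta_i^3\}>c,\qquad\sum_{N(m_i)\le n<m_{i+1}}\alpha_n\ge i.\tag{3.4}$$

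In Steps 2–4 we fix $i$ and write $m=m_i$, $\eta=\eta_i$ and $\ell=N(m)-m$. We label $n\in W_m$ by $k=n-m+1\in\{1,\dots,\ell\}$.

Step 2. We construct a function and a forcing term for this window.

Put $b_j=\min\{\alpha(B_{m,j}),\eta^3\}$, so that $c<\sum_jb_j<2$. Define

$$d_k=\eta^{-1}\max_{r\ge j}2^{-r}b_r\qquad(2^j\le k<2^{j+1},\ k\le\ell).$$

This sequence is nonincreasing, and

$$\sum_kkd_k^2\le\eta^{-2}\sum_j2\cdot4^j\sum_{r\ge j}4^{-r}b_r^2\le\tfrac83\eta^{-2}\sum_rb_r^2\le6\eta.$$

Lemma 2.7 supplies $t_k$, $v_k$ and a function $\varphi_i$ such that

$$\sum_{k=1}^\ell\epsilon_k\le6\eta,\qquad\text{where}\quad\epsilon_k=\|\operatorname{prox}_{\varphi_i}v_{k-1}-v_k\|.\tag{3.5}$$

For $n\in B_{m,j}$, put

$$\theta_n=\frac{b_j}{\alpha(B_{m,j})}\in(0,1],\qquad u_n^i=\theta_nv_k,\qquad w_k=\alpha_n\theta_n.$$

Set $u_n^i=0$ outside $W_m$. The numbers $w_k$ in the $j$th block sum to $b_j$.

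Step 3. We show that

$$\|\bar u_n^i\|^2\le24\eta\qquad\text{for all }n.\tag{3.6}$$

For $a\in\mathbb R$, the indices $k$ with $t_k\in[a,a+1]$ form an interval. The first and last blocks that it meets contribute at most $2\eta^3$ to the sum of the $w_k$ over this interval. Each block strictly between them has its full size $2^j$, so $t$ increases across it by at least $b_j/\eta$. These intermediate blocks therefore contribute at most $\eta$ in total. Hence

$$\sum_{k:\ t_k\in[a,a+1]}w_k\le3\eta.$$

By (2.1), $\bar u_n^i$ is a combination of the $v_k$ with coefficients in $[0,w_k]$. Using (2.3) and $\sum_{r\ge0}e^{-r^2/2}<2$, we get

$$\|\bar u_n^i\|^2\le\sum_kw_k\sum_lw_le^{-(t_l-t_k)^2/2}\le2\cdot6\eta\sum_{r\ge0}e^{-r^2/2}\le24\eta.$$

Step 4. We show that the response to this forcing is not small.

Define $z_0^i=0$ and

$$z_{n+1}^i=\alpha_nu_n^i+(1-\alpha_n)\operatorname{prox}_{\varphi_i}z_n^i.$$

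Since $\operatorname{prox}_{\varphi_i}0=0$, we have $z_m^i=0$. Put $q_k=1-\|z_{m+k}^i-v_k\|$, so that $q_0=0$ and $\|z_{m+k}^i\|\ge q_k$. For $n=m+k-1\in W_m$,

$$\|z_{n+1}^i-v_k\|\le\alpha_n(1-\theta_n)+(1-\alpha_n)\|z_n^i-v_{k-1}\|+\epsilon_k.$$

This says that $q_k\ge(1-\alpha_n)q_{k-1}+w_k-\epsilon_k$.

Since $1-t\ge4^{-t}$ on $[0,1/2]$, we have $\Pi_{m,N(m)}\ge1/16$. Put $\Omega_0=0$ and $\Omega_k=w_1+\dots+w_k$. Iterating the inequality for $q_k$ and using (3.5), we obtain $\|z_{m+k}^i\|\ge\Omega_k/16-6\eta$. In particular,

$$\|z_{N(m)}^i\|\ge\frac c{16}-6\eta.\tag{3.7}$$

Moreover, $\alpha_n\ge w_k$ and $2\sum_kw_k\Omega_{k-1}=\Omega_\ell^2-\sum_kw_k^2\ge c^2-2\eta^3$. Therefore

$$\sum_{n\in W_m}\alpha_n\|z_n^i\|\ge\sum_kw_k\Big(\frac{\Omega_{k-1}}{16}-6\eta\Big)\ge\frac{c^2}{32}-13\eta.\tag{3.8}$$

Step 5. We combine the windows.

Choose mutually orthogonal copies $X_1,X_2,\dots$ of $X$ in $H$, and a unit vector $\nu$ orthogonal to all of them. Let $P_i$ and $P$ be the orthogonal projections onto $X_i$ and $\bigoplus_iX_i$. Place the $i$th construction in $X_i$, and set

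$$g(x)=\sum_i\varphi_i(P_ix),\qquad u_n=\sum_iu_n^i.$$

The function $g$ is nonnegative and sublinear, so $0\in S$. It is Lipschitz because $\sum_i(6\eta_i+\sqrt{6\eta_i})<\infty$. Its proximal operator acts componentwise, as $\operatorname{prox}_{\varphi_i}$ on $X_i$ and as the identity on $\ker P$.

The chosen windows are disjoint, so $\|u_n\|\le1$. For each $i$ we have $\bar u_n^i\to0$ as $n\to\infty$. By (3.6) and dominated convergence, $\|\bar u_n\|^2=\sum_i\|\bar u_n^i\|^2\to0$.

For $\rho\in[0,1)$, define

$$h_n(x)=u_n+\rho\|Px\|\nu.$$

This sequence is admissible, and its means converge uniformly on bounded sets to $h(x)=\rho\|Px\|\nu$. The distance between two runs of (1.2) is multiplied by at most $1-(1-\rho)\alpha_n$ at step $n$, so it tends to zero. It therefore suffices to take $x_0=0$. Then $P_ix_n=z_n^i$ for all $i$ and $n$.

Between the chosen windows, $u_n=0$ and hence $\|x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n\|$. Since $\{x_n\}$ is bounded, (3.4) gives $x_{m_i}\to0$. On the other hand, (3.7) gives $\liminf_i\|x_{N(m_i)}\|\ge c/16$. Taking $\rho=0$ proves (a).

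The number $\langle x_n,\nu\rangle$ is the mean (1.3) of the sequence $\rho\|Px_n\|$. By (2.1) and (3.8),

$$\liminf_i\langle x_{N(m_i)},\nu\rangle\ge\frac{\rho c^2}{512},\qquad\text{whereas}\quad\langle x_{m_i},\nu\rangle\to0.$$

Taking $\rho>0$ proves (b).

Finally, the Moreau envelope of $g$ has the same minimizers as $g$ and has the $1$-Lipschitz gradient $I-\operatorname{prox}_g$ (see [17]). Using it as the smooth term, with zero nonsmooth term, gives the same operator $V_1$. $\square$

Theorems 3.1 and 3.4 together answer the question of Section 1.

**Corollary 3.5** *Let $H$ be infinite-dimensional, and let $\{\alpha_n\}\subset(0,1]$ satisfy* (i) *and* (ii). *The following are equivalent.*

(a) *Condition* (D) *holds.*

(b) *For every problem* (1.1), *all steps satisfying* (iii), *every $x_0$, and every admissible $\{h_n\}$ converging pointwise in the mean to some $h$, the sequence* (1.2) *converges strongly to the solution of* (3.1).

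(c) *For all the data in* (b), *the sequence* (1.2) *converges weakly.*

(d) *Statement* (b) *holds when $f=0$, $\lambda_n=1$ and each $h_n$ is a constant mapping.*

## 4 Examples

We first determine (D) for the usual choices of weights, and then show that the structure of (1.1) is essential.

**Example 1** (Weights that satisfy (D)) Suppose that there is $Q$ such that $\alpha_k\le Q\alpha_n$ whenever $k\le n$ lie in a common window. Let $B_{m,r}$ be the last nonempty block of $W_m$. For $j\le r-2$, comparison with the full block $B_{m,r-1}$ gives $\alpha(B_{m,j})\le2Q\,2^{j-r+1}$. Hence

$$\Phi(\varepsilon)\le2\varepsilon+\sum_{i\ge1}\min\{2^{1-i}Q,\varepsilon\}\to0\qquad(\varepsilon\downarrow0).$$

This applies if $1/\alpha_{n+1}-1/\alpha_n\le A$ for some $A>0$. Indeed, $\alpha_n/\alpha_{n+1}\le1+A\alpha_n$, so we may take $Q=e^{2A}$. It also applies to weights within a factor $\Lambda$ of such a sequence, with $Q=\Lambda^2e^{2A\Lambda}$. Thus (D) holds for all weights of order $(n+1)^{-\theta}$, $0<\theta\le1$.

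In particular, let $\alpha_n=1/(n+1)$ and let $\{h_n\}$ be admissible. If $\frac1n\sum_{k<n}h_k(x)\to h(x)$ for every $x$, then $x_n\to x^*$.

**Example 2** (Weights that violate (D)) For $m\ge1$, the block $B_{m,j}$ has at most $2^j$ elements, each at least $2^j$. Hence $\alpha(B_{m,j})\le\sup_{n\ge m}n\alpha_n$. If $n\alpha_n\to0$, it follows that $\Phi(\varepsilon)\ge1$ for every $\varepsilon>0$, and (D) fails.

Consequently, *if $n\alpha_n$ is eventually monotone, then* (D) *holds exactly when $\lim_nn\alpha_n\in(0,\infty]$.* To check sufficiency, note that a finite positive limit makes $\alpha_n$ comparable to $1/(n+1)$. If the limit is infinite, then $1/\alpha_{n+1}-1/\alpha_n\le1/(n\alpha_n)$ for large $n$. Example 1 applies in both cases.

**Example 3** (No lower bound on the weights implies (D)) Let $\omega_n\to0$ be any positive sequence. Put $\tau_1=1/2$. Given $\tau_i$, let $\ell_i$ be the least integer with $\tau_i\sum_{k\le\ell_i}1/k\ge1$, and put $\tau_{i+1}=\tau_i/\ell_i$. Choose indices $m_i$ such that $m_{i+1}\ge m_i+\ell_i$ and $\omega_n\le\tau_{i+1}$ for $n\ge m_i$. Set $\alpha_n=\tau_1$ for $n<m_1$, and

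$$\alpha_{m_i+k-1}=\tau_i/k\quad(1\le k\le\ell_i),\qquad\alpha_n=\tau_{i+1}\quad(m_i+\ell_i\le n<m_{i+1}).$$

These weights are nonincreasing, satisfy (i) and (ii), and obey $\alpha_n\ge\omega_n$ for $n\ge m_1$. Every block of $W_{m_i}$ has weight at most $\tau_i$, and $\tau_i\to0$. So (D) fails.

**Example 4** (Averagedness is not enough) Regard $H=\ell^2(\mathbb C)$ as a real Hilbert space, with coordinate vectors $\mathbf e_j$, $j\ge0$. Let $\vartheta_j=2^{-j}$, and let $T$ multiply the $j$th coordinate by

$$\tfrac12(1+e^{2\mathrm i\vartheta_j})=e^{\mathrm i\vartheta_j}\cos\vartheta_j.$$

The operator $T$ is linear and firmly nonexpansive, and its only fixed point is $0$. It is the Douglas–Rachford operator of the closed subspaces $\bigoplus_j\mathbb R$ and $\bigoplus_je^{\mathrm i\vartheta_j}\mathbb R$.

Take $\alpha_n=1/(n+1)$, which satisfies (D). Put $u_0=0$ and $u_n=e^{\mathrm in\vartheta_j}\mathbf e_j$ for $4^j\le n<4^{j+1}$. The geometric sums in the $j$th coordinate are bounded by $1/\sin(\vartheta_j/2)\le\pi2^j$. Therefore

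$$\|\bar u_n\|^2\le\frac{\pi^2}{n^2}\sum_{4^j\le n}4^j\le\frac{4\pi^2}{3n}\to0.$$

Now let $x_{n+1}=\alpha_nu_n+(1-\alpha_n)Tx_n$. Then $nx_n=\sum_{k<n}T^{n-1-k}u_k$. At $n=4^{j+1}$, all nonzero terms in the $j$th coordinate have the same argument, so

$$\|x_{4^{j+1}}\|\ge4^{-j-1}\sum_{r=0}^{3\cdot4^j-1}\cos^r\vartheta_j\longrightarrow\tfrac12\big(1-e^{-3/2}\big)>0.$$

Thus Theorem 3.1(a) becomes false if the proximal gradient operator is replaced by a general firmly nonexpansive operator, even a linear one.

## References

1. Combettes, PL, Wajs, VR: Signal recovery by proximal forward-backward splitting. Multiscale Model. Simul. **4**, 1168-1200 (2005)
2. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
3. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
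4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
5. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
6. Duan, PC, He, SN: Generalized viscosity approximation methods for nonexpansive mappings. Fixed Point Theory Appl. **2014**, 68 (2014)
7. Duan, PC, Song, MM: General viscosity iterative approximation for solving unconstrained convex optimization problems. J. Inequal. Appl. **2015** (2015)
8. Aoyama, K, Kimura, Y: Viscosity approximation methods with a sequence of contractions. Cubo **16**, 9-20 (2014)
9. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
10. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
11. Boikanyo, OA, Moroşanu, G: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635-641 (2010)
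12. Kushner, HJ, Clark, DS: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
13. Wang, IJ, Chong, EKP, Kulkarni, SR: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv. Appl. Probab. **28**, 784-801 (1996)
14. Wang, IJ, Chong, EKP, Kulkarni, SR: Weighted averaging and stochastic approximation. Math. Control Signals Syst. **10**, 41-60 (1997)
15. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
16. Bauschke, HH, Tung, TT: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
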